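# Bayesian sequential deconvolution at constant cost for Dirichlet process mixtures of univariate Gaussians with bounded means

Claude

*Autonomous unpublished manuscript*

## Abstract

Density deconvolution recovers the law of a signal from noisy measurements. For streaming data, quasi-Bayesian recursions are used because the posterior of a Dirichlet process mixture is considered too expensive to update. We show that the posterior itself can be tracked.

The model is a univariate Gaussian location mixture with known scale, a base density bounded above and below on a compact interval, and known Gaussian or Laplace-type noise. For every $\epsilon\in(0,1/2)$, we construct a procedure that performs a bounded number of real-arithmetic operations per observation. At time $n$ it stores at most $n^\epsilon$ numbers, and it holds draws of the mixing distribution whose law is within $n^{-1/2+\epsilon}$ of the posterior in total variation.

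When the model is correct, this guarantee has probability at least $1-n^{-2}$ for large $n$, uniformly over all true mixing distributions. Under Laplace-type noise it holds with probability tending to one for every signal law with a suitable exponential moment, even outside the model. The main tool is a rejection sampler, built on Gauss quadrature, that produces a draw in $n^{o(1)}$ operations. The results are asymptotic, and the constants are not optimized.

## 1 Introduction

### 1.1 Background and motivations

In density deconvolution the data are sums
$$Y_i=X_i+Z_i,\qquad i\ge1,$$
of an unobserved signal and an independent noise of known law, and the aim is to learn the density of the signal. A standard Bayesian solution writes this density as a mixture and gives the mixing distribution a Dirichlet process prior (Ferguson, 1973; Lo, 1984). The posterior is then a sum over the partitions of the sample. The usual Markov chain samplers revisit all the data at every sweep (Neal, 2000), which is a poor fit for a stream.

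Since Smith and Makov (1978) and Newton et al. (1998), a common response has been to replace the posterior by a recursion that imitates it. Favaro and Fortini (2024) develop this approach for deconvolution. Their recursion has constant cost per observation and comes with credible intervals and bands.

Under Laplace noise, they prove that their estimate merges with a Dirichlet process posterior mean in Wasserstein distance, at a polynomial rate with exponent below $1/6$. This compares two point estimates that both approach the truth. It does not compare the two descriptions of uncertainty. A basic question therefore remains: must one give up the posterior to obtain a constant cost per observation?

### 1.2 Preview of our contributions

We answer in the negative for univariate Gaussian location mixtures with known scale and bounded means, under Gaussian or Laplace-type noise.

Theorem 4.1 gives a constant-cost procedure whose draws merge with the posterior in total variation, at rate $n^{-1/2+\epsilon}$. The distance is between laws of the whole mixing distribution, so it controls every credible set. The true mixing distribution may be discrete, smooth or singular. Under Laplace-type noise, the model may also be misspecified, provided the signal has a suitable exponential moment.

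Two consequences follow. The average of the draws estimates a correctly specified signal density at the $L^1$ rate $n^{-1/2+o(1)}$. Taking the noise to be zero gives a linear-time sampler, with the same accuracy, for the ordinary Dirichlet mixture of normals with known scale and bounded means.

The difficulty lies in sampling. The log-likelihood is nearly quadratic in $d\asymp\log n/\log\log n$ moments of the mixing distribution, but a grid over these moments has superpolynomial size. Moreover, the prior concentrates near the curved sets formed by measures with few atoms.

Our sampler draws the moments that the data determine, and then solves for a few atoms that produce them. The analysis shows that only $O(\sqrt d)$ moments lie between those fixed by the data and those fixed by positivity. Each costs a factor $e^{O(\sqrt d)}$ in the acceptance probability, so the total loss is $e^{O(d)}=n^{o(1)}$.

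### 1.3 Related work

Martin and Tokdar (2009) and Fortini and Petrone (2020) study Newton's recursion, and Fearnhead (2004) develops particle filters for the posterior. Mou et al. (2019) prove polynomial mixing for a power posterior in a symmetric two-component mixture. Franzolini and Gaffi (2026) bound the cost of an iteration of Dirichlet process slice samplers. We know of no published total variation guarantee for a Dirichlet process mixture at constant cost per observation.

Several of our tools are borrowed.

- Polynomial summaries of a likelihood appear in Huggins et al. (2017) and, for the mixture maximum likelihood estimator, in Zhang (2026). Cellwise expansions are used by Greengard and Strain (1991).
- Moment matching, Gauss quadrature and interpolation are applied to mixtures by Lindsay (1989), Ghosal and van der Vaart (2001), and Wu and Yang (2020). The likelihood gradient function is from Lindsay (1983).
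- Working with unnormalized random measures follows James et al. (2009) and Tsilevich et al. (2001).
- Spreading a periodic computation over later arrivals is a standard device (Overmars, 1983).

Our contribution is the sampler and the analysis of its acceptance probability.

### 1.4 Organization of the paper

Section 2 presents the model. Section 3 constructs the recursive summary and the sampler. Section 4 states the merging theorem and its consequences, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Bayesian density deconvolution

### 2.1 The model and the cost of computation

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and let $q=\phi_\sigma*f_Z$. Given $G$, the signals and the observations are i.i.d. with densities
$$f_G^{(X)}(x)=\int_\Theta\phi_\sigma(x-\theta)\,G(d\theta),\qquad f_G^{(Y)}(y)=\int_\Theta q(y-\theta)\,G(d\theta).$$
The prior is $G\sim\mathrm{DP}(M,H)$, and $\Pi_n$ denotes the posterior given $Y_{1:n}$. We assume:

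- **A1)** $\Theta=[-1,1]$, and $\sigma,M>0$ are fixed.
- **A2)** $H$ has a density $\eta$ with $0<\eta_-\le\eta\le\eta_+<\infty$.
- **A3)** The noise is either *Gaussian*, with mean zero and variance $\sigma_Z^2\ge0$, or *Laplace-type*. The latter means that $\log f_Z$ is $L$-Lipschitz and that, for some $c>0$, $Ee^{c|Z|}<\infty$ and $|Ee^{itZ}|\ge ce^{-|t|/c}$.

Any compact interval can be rescaled to $\Theta$. Laplace and logistic noise are Laplace-type.

The data are i.i.d. under a law $P^*$, with density $f_Y$. We consider two cases:

- **F1)** $X_1$ has density $f_{G^*}^{(X)}$ for some probability measure $G^*$ on $\Theta$.
- **F2)** The noise is Laplace-type, and $X_1$ has any law with $E^*e^{L|X_1|}<\infty$.

Under F2), both $f_Y/f_Z$ and $f_G^{(Y)}/f_Z$ are bounded above and below. By weak compactness, the Kullback–Leibler divergence $\mathrm{KL}(f_Y,f_G^{(Y)})$ then has a minimizer, which we call $G^*$. In both cases we write $f^*=f^{(Y)}_{G^*}$, and $f_Y/f^*$ is bounded above and below.

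We count operations on real numbers. Arithmetic, comparison, rounding, elementary functions and memory access have unit cost. So do a uniform draw, a draw from $H$ and an evaluation of $\eta$. The first $j$ Taylor coefficients of $q$ at a point, and the roots of a polynomial of degree $j$, cost a fixed power of $j$.

All estimates are for large $n$. The constants $c,C$ may change between occurrences, and $\delta_n$ denotes any deterministic quantity of the form $n^{-1/2+o(1)}$. Under F1) these do not depend on $G^*$. Under F2) they may depend on $f_Y$.

### 2.2 A Gamma process form of the posterior

Set $(\kappa,\beta)=(0,(\sigma^2+\sigma_Z^2)^{-1})$ for Gaussian noise, and $(\kappa,\beta)=(1/(4\sigma^2),1/(2\sigma^2))$ for Laplace-type noise. Define functions $u_j$ by
$$q(y-\theta)e^{\kappa\theta^2}=\sum_{j\ge0}u_j(y)\theta^j .$$
For a finite positive measure $\mu$ on $\Theta$, write $\mu(\varphi)=\int\varphi\,d\mu$ and $m_j(\mu)=\mu(\theta^j)$, and put
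$$f_\mu=\sum_{j\ge0}m_j(\mu)u_j,\qquad \ell(\mu)=\sum_{i\le n}\log f_\mu(Y_i)-n\int f_\mu .$$
The function $\ell$ is concave. Let $G_\mu$ be the normalization of $e^{\kappa\theta^2}\mu$, and let $\mu^*=e^{-\kappa\theta^2}G^*$.

For a continuous $K>0$ on $\Theta$, let $\Gamma_K$ be the law of the atomic measure whose weights and locations form a Poisson process with intensity
$$Mw^{-1}e^{-wK(\theta)}\,dw\,H(d\theta).\tag{1}$$
Its Laplace functional is $\exp\{-M\int\log(1+\varphi/K)\,dH\}$. Hence the $\sigma$-finite measure
$$\mathcal L(d\mu)=c_Ke^{\mu(K)}\,\Gamma_K(d\mu),\qquad c_K=\exp\Big(-M\int\log K\,dH\Big),$$
does not depend on $K$ (Tsilevich et al., 2001).

If $\mu$ has law proportional to $e^{\ell}\mathcal L$, then $G_\mu\sim\Pi_n$. Indeed, for $K=ne^{\kappa\theta^2}$ this law is proportional to $\mu(K)^n\prod_if_{G_\mu}^{(Y)}(Y_i)\,\Gamma_K(d\mu)$. Under $\Gamma_K$, the measure $G_\mu$ is a $\mathrm{DP}(M,H)$ process independent of $\mu(K)$.

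## 3 Sequential posterior sampling

### 3.1 A recursive summary

Let $\rho\in(0,1]$ be the constant of Lemma A.2. Divide time into epochs $2^s\le i<2^{s+1}$. For each $s\ge0$, choose $\zeta_s\le1/2$ and an integer $b_s$ with $\zeta_s^{b_s}\le4^{-s-1}$.

When $Y_i$ arrives in epoch $s$, find the nearest point $y$ of the grid $2\rho\zeta_s\mathbb Z$ and update the registers
$$a_{s,y,j}\leftarrow a_{s,y,j}+(Y_i-y)^j,\qquad 0\le j<b_s,$$
which start at zero. For analytic $\varphi$, put $\mathbb S_n\varphi=\sum a_{s,y,j}\varphi^{(j)}(y)/j!$. Cauchy's estimates give
$$\Big|\mathbb S_n\varphi-\sum_{i\le n}\varphi(Y_i)\Big|\le\sum_{s\ge0}2^{s+1}\zeta_s^{b_s}\sup|\varphi|\le\sup|\varphi|,\tag{2}$$
where the supremum is over the discs of radius $\rho$ about the occupied grid points.

We use two choices. Their sizes are stated for $\max_{i\le n}|Y_i|\le C\log n$.

- The *fine summary* has $b_s=b$ and $\zeta_s=\frac12 4^{-(s+1)/b}$. An update costs $O(b)$ operations, and there are $O_b(n^{2/b}\log n)$ registers.
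- The *coarse summary* has $b_s=2s+2$ and $\zeta_s=1/2$. An update costs $O(\log n)$ operations, and there are $O(\log^3n)$ registers.

### 3.2 A quadratic log-likelihood in the moments

Let $d=\lceil8\log n/\log\log n\rceil$, and index vectors in $\mathbb R^d$ from $0$. Write $m(\mu)=(m_j(\mu))_{j<d}$ and $m^*=m(\mu^*)$, and define
$$u_v=\sum_{j<d}v_ju_j,\qquad \lambda_j=\sqrt{n\beta^j/j!},\qquad \|v\|^2=\sum_{j<d}\lambda_j^2v_j^2 .$$
Let $\mathcal M$ be the closed convex cone of all vectors $m(\mu)$, and let $\mathcal D=\{m\in\mathcal M:e^{-\kappa}/2\le m_0\le2\}$.

We run the ellipsoid method on $\mathcal D$ twice (Appendix A.1.2). The first run is for
$$\ell_1(m)=\sum_{i\le n}\log(u_m/q)(Y_i)-n\int u_m,$$
with values and gradients computed through $\mathbb S_n$. It returns a pilot $\bar m$. The second run maximizes, to within $n^{-4}$, the quadratic function
$$\ell_2(m)=\mathbb S_n(\psi_m-\psi_m^2/2)-n\int u_m,\qquad \psi_m=u_m/u_{\bar m}-1 .$$
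It returns a point $m^\circ=m(\nu)$. The measure $\nu$ is used only in the analysis. Write $v_\mu=m(\mu)-m^\circ$ and
$$F(v)=\ell_2(m^\circ+v)-\ell_2(m^\circ)=g(v)-\tfrac12Q(v),\qquad \Psi(\theta)=1-g(1,\theta,\dots,\theta^{d-1}),$$
where $g$ is linear and $Q(v)=\mathbb S_n\{(u_v/u_{\bar m})^2\}$. All of this costs $(\log n)^C$ operations per register.

**Proposition 3.1.** *Assume A1)–A3), and F1) or F2). There is $C_0\ge e\sqrt\beta$, depending only on the model, with the following property. Put $\Lambda=e^{C_0\sqrt d}$ and $\mathcal R=\{\mu:Q(v_\mu)\le\Lambda^2\}$. With probability at least $1-n^{-3}$, we have $\max_{i\le n}|Y_i|\le C\log n$ and:*

*i) $\Lambda^{-2}\|v\|^2\le Q(v)\le\Lambda^2\|v\|^2$ for all $v$, and $Q(m^\circ-m^*)\le\Lambda$;*

*ii) $|g(v)-n\int u_v(f_Y/f^*-1)|\le\Lambda\|v\|$ for all $v$;*

*iii) $\Psi\ge0$ on $\Theta$, and every $\mu\in\mathcal R$ satisfies $\mu(\Theta)\le2$ and $F(v_\mu)\le3-\mu(\Psi)-Q(v_\mu)/2$;*

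*iv) $|\ell(\mu)-\ell(\nu)-F(v_\mu)|\le\delta_n$ for every $\mu\in\mathcal R$.*

See Appendix A.2.1 for the proof.

### 3.3 A rejection sampler based on Gauss quadrature

Let $h_j(\mu)$ be the minimum of $\mu(P^2)$ over monic polynomials $P$ of degree $j$. Let
$$D_j(\mu)=\det(m_{a+b}(\mu))_{0\le a,b<j}=\prod_{i<j}h_i(\mu).$$
Write $h_j=h_j(\nu)$, and define
$$r=\min\{j:\lambda_{2j}h_j\le\Lambda^4\},\qquad h_*=1/\lambda_{2r},\qquad D=D_r(\nu).$$
Informally, $r$ is the number of atoms that the data can resolve. Since $h_0\ge c$ and $h_j\le2$, Stirling's formula gives $1\le r\le d/4$.

Let $P_0,\dots,P_r$ be the monic orthogonal polynomials of $\nu$. They are computed from $m^\circ$, and their zeros lie in $\Theta$. From now on,
$$K=\sum_{j<r}\frac{P_j^2}{h_j}+\frac{P_r^2}{\Lambda^4h_*}+\Psi .$$
With $\omega_j=e^{j-2r}\lambda_j$, define the quadratic forms
$$Q^+(v)=Q(v)+\Lambda^{-12}\sum_{j=2r-2}^{d-1}\omega_j^2v_j^2,\qquad Q^\flat(x)=\min\{Q^+(v):(v_j)_{j<2r}=x\}.$$

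An atom of weight $w$ at $\theta$ is *large* if $wK(\theta)>d^{-3}$, and *tiny* if $wK(\theta)\le n^{-4}$. A measure $\mu$ is *admissible* if $\mu\in\mathcal R$, $\mu(K)\le\Lambda$, and its atoms that are not large contribute at most $1/4$ to $\mu(K)$.

Put $\Sigma(\mu)=\sum_\xi D_r(\xi)^2$, where $\xi$ ranges over the measures formed by $r$ large atoms of $\mu$. No enumeration is needed to compute this sum. By de Bruijn's (1955) identity, it is the Pfaffian of the matrix with entries $(j-i)\sum w^2\theta^{i+j-1}$, $0\le i,j<2r$, where the inner sum is over the large atoms.

**Algorithm 1.**

1. Draw $\mu'$ from the Poisson process (1), with the intensity set to zero on tiny atoms and doubled on large ones. Let $N$ be its number of large atoms.
2. Draw $x\in\mathbb R^{2r}$ with density proportional to $e^{-Q^\flat(x)/2}$.
3. By Gauss quadrature, find the measure $\xi$ with $r$ atoms $\theta_1,\dots,\theta_r\in(-1,1)$ such that $m_j(\xi)=m_j^\circ+x_j-m_j(\mu')$ for $j<2r$. Return to Step 1 unless $\xi$ exists, all its atoms are large, and $\mu=\xi+\mu'$ is admissible.
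4. Accept $\mu$ with probability
$$\frac{D^2}{8^r2^N\Sigma(\mu)}\ \prod_{i=1}^r\frac{\eta(\theta_i)}{\eta_+}\ \exp\Big\{F(v_\mu)+\tfrac12Q^\flat(x)+\mu'(K)-d-1\Big\}.\tag{3}$$
Otherwise return to Step 1.
5. Add to $\mu$ the tiny atoms of an independent draw from $\Gamma_K$, and return $G_\mu$.

One adjustment is needed when misspecified data push an atom against an end of $\Theta$. It is triggered automatically and is specified in Appendix A.2.4.

Posterior draws have infinitely many atoms, so the output is stored as a finite list together with $K$. The tiny atoms play no part in any decision and are generated only on demand. We also stop, with an arbitrary output, after $e^{2d\sqrt{\log d}}=n^{o(1)}$ trials, or if Step 1 generates more than $\log^2n$ points. Given $m^\circ$, $g$ and $Q$, the algorithm therefore uses $n^{o(1)}$ operations and $(\log n)^C$ memory.

**Theorem 3.2.** *Assume A1)–A3). There are events $\Omega_n$, of probability at least $1-n^{-3}$ under F1) and tending to one under F2), on which the following holds.*

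*i) Each trial of Algorithm 1 succeeds with probability at least $e^{-Cd}$ under F1), and at least $e^{-d\sqrt{\log d}}$ under F2).*

*ii) The law of the output, given $Y_{1:n}$, is within $n^{-1/2+o(1)}$ of $\Pi_n$ in total variation.*

See Appendices A.2.2–A.2.4 for the proof.

## 4 Frequentist properties

### 4.1 Merging with the posterior at constant cost

A draw costs less than any power of $n$, while the posterior barely changes over $n^{\epsilon/2}$ observations. The sampler can therefore run in the background.

**Theorem 4.1.** *Assume A1)–A3) and fix $\epsilon\in(0,1/2)$. There is a randomized sequential procedure, depending only on the model and on $\epsilon$, that performs at most $C_\epsilon$ operations per observation and has the following property. At time $n$ it stores at most $n^\epsilon$ numbers and holds $B_n\ge n^{\epsilon/5}$ draws, i.i.d. given $Y_{1:n}$, whose law $\widehat\Pi_n$ satisfies*
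$$\|\widehat\Pi_n-\Pi_n\|_{\mathrm{TV}}\le n^{-1/2+\epsilon}.$$

*Under F1), this property has probability at least $1-n^{-2}$ for $n\ge n_0$, where $n_0$ does not depend on $G^*$. In particular, it holds $P^*$-a.s. for all large $n$. Under F2), its probability tends to one.*

*With the same probabilities, a second procedure holds one draw with error $n^{-1/2+o(1)}$, using $(\log n)^C$ memory and $(\log n)^C$ operations per observation.*

See Appendix A.3.1 for the proof. Neither procedure needs to know the length of the stream or whether the model is correct.

### 4.2 Estimation and uncertainty quantification

Let $\widehat f_n^{(X)}$ be the average of $f_G^{(X)}$ over the draws held by the first procedure.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, and with the probabilities stated there:*

*i) $E\big(\|\widehat f_n^{(X)}-f_{G^*}^{(X)}\|_1\mid Y_{1:n}\big)\le n^{-1/2+o(1)}$;*

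*ii) for every measurable real functional of $G$, possibly depending on the data, the expected Kolmogorov distance between its empirical law over the draws and its posterior law is at most $CB_n^{-1/2}+n^{-1/2+\epsilon}$.*

See Appendix A.3.2 for the proof. Under F1) the exponent in i) is optimal, because the model contains regular parametric families.

Applied to $f_G^{(X)}(x)$, part ii) gives Bayesian credible intervals. Applied to the supremum distance between $f_G^{(X)}$ and a centre computed from the data, it gives Bayesian credible bands.

## 5 Discussion

In the model studied here, constant cost per observation does not require leaving the Bayesian posterior. This is a statement about asymptotic complexity. The thresholds in the proof require very large samples, rounding errors are not analysed, and we make no claim that Algorithm 1 competes with Newton's recursion in practice.

Our model also differs from the Bayesian benchmark in the merging result of Favaro and Fortini (2024), which has an unknown scale and an unbounded base measure. These extensions are not covered here, nor is misspecification under Gaussian noise. A multivariate version would need a substitute for Gauss quadrature.

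# Appendix

## A Proofs

### A.1 Preliminary results

#### A.1.1 Moment spaces

A vector $m$ acts on polynomials by $m(\sum p_i\theta^i)=\sum p_im_i$. Let $\mathcal P_j$ consist of the polynomials $\pm\prod_{i=1}^j(\theta-t_i)$, with all $t_i\in\Theta$, that are nonnegative on $\Theta$. Put $\gamma_j(m)=\min_{p\in\mathcal P_j}m(p)$, a concave function of $m$.

We use the following classical facts (Karlin and Shapley, 1953; Skibinsky, 1967; Dette and Studden, 1997, Chapter 1).

- **M1)** The vector $(m_0,\dots,m_j)$ consists of moments of a positive measure on $\Theta$ if and only if $\gamma_j(m)\ge0$. It is interior if and only if $\gamma_j(m)>0$.
- **M2)** Given the earlier moments, the possible values of $m_j$, $j\ge1$, form a compact interval. The distances $a$ and $b$ from $m_j$ to its lower and upper ends are the minima of $m(p)$ over $p\in\mathcal P_j$ with leading coefficient $1$ and $-1$, respectively. If $a,b>0$, the interval for $m_{j+1}$ has length $2ab/(a+b)\ge\gamma_j(m)$. The intervals for $m_0$ and $m_1$ are $[0,\infty)$ and $[-m_0,m_0]$.
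- **M3)** The first $2j$ moments map the measures with $j$ atoms in $(-1,1)$ bijectively onto the interior moment vectors. The Jacobian is $\prod_iw_i\prod_{i<l}(\theta_i-\theta_l)^4$.

For a measure $\xi$ with $j$ atoms, $D_j(\xi)=\prod_iw_i\prod_{i<l}(\theta_i-\theta_l)^2$. For atomic $\mu$, the Cauchy–Binet formula gives $D_j(\mu)=\sum_\xi D_j(\xi)$, where $\xi$ ranges over the measures formed by $j$ atoms of $\mu$.

**Lemma A.1.** *For measurable $\Phi\ge0$,*
$$\int\sum_\xi D_j(\xi)^2\,\Phi(\xi,\mu-\xi)\,\Gamma_K(d\mu)=M^j\iint e^{-\xi(K)}\prod_{i=1}^j\eta(\theta_i)\,\Phi(\xi,\mu')\,dm\,\Gamma_K(d\mu').$$
*On the right, $m$ ranges over the interior moment vectors in $\mathbb R^{2j}$, and $\xi$ corresponds to $m$ by M3). The identity also holds for $\mathcal L$, without the factor $e^{-\xi(K)}$.*

*Proof.* By the multivariate Mecke formula (Last and Penrose, 2018, Chapter 4), the sum becomes an integral against $j$ copies of (1), with ordered locations, and the remainder $\mu'$ has law $\Gamma_K$. The product $D_j(\xi)^2\prod_iw_i^{-1}$ is exactly the Jacobian in M3). For the last claim, use $\mathcal L=e^{\mu(\Theta)}\Gamma_1$. ∎

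Since $\eta$ is bounded, every $z\in\mathbb C$ satisfies
$$\int\log|\theta-z|\,H(d\theta)\ge\log\max_\Theta|\theta-z|-C\ge-C.\tag{4}$$

#### A.1.2 The ellipsoid method

The set $\mathcal D$ lies in a Euclidean ball of radius $2\sqrt d$. It contains a ball of radius $e^{-Cd}$ about $m(H)$. Indeed, for $p\in\mathcal P_{d-1}$, Jensen's inequality and (4) give $H(p)\ge e^{-Cd}$, while the absolute coefficients of $p$ sum to at most $2^d$. Membership in $\mathcal M$ is positive semidefiniteness of two Hankel matrices, so separation costs $d^C$ operations.

Each ellipsoid step multiplies the volume by at most $e^{-1/(2d+2)}$ (Bubeck, 2015, Section 2.2). Consider a concave function with oscillation at most $n^2$ on $\mathcal D$. Suppose that its values, and its derivatives along differences of points of $\mathcal D$, are known with error at most $\vartheta$.

After $Cd^2\log n$ steps, the ellipsoid cannot contain the copy of $\mathcal D$ shrunk by $n^{-6}$ about a maximizer. Some point of this copy was therefore removed by a gradient cut at a feasible query. By concavity, that query is within $n^{-4}+\vartheta$ of the maximum. Hence the feasible query with the best computed value is within $n^{-4}+3\vartheta$ of the maximum.

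#### A.1.3 Estimates for the kernel

Let $T=C\sqrt{\log n}$ for Gaussian noise and $T=C\log n$ otherwise, with $C$ such that $P^*(|Y_1|>T)\le n^{-5}$.

**Lemma A.2.** *There is $\rho\in(0,1]$, depending only on $q$, such that the following holds on $U=\{z:|\Re z|\le T+2,\ |\Im z|\le\rho\}$, uniformly over probability measures $G$ and $G^*$ on $\Theta$.*

*a) The function $\log(f_G^{(Y)}/q)$ is analytic and bounded by $C\sqrt{\log n}$.*

*b) In both the supremum norm on $U$ and the norm of $L^4(f^*)$, the function $u_v/f^*$ has norm at most $\delta_n\|v\|$. The norms of $ju_j/f^*$, $j\ge d$, sum to at most $n^{-3}$.*

*c) $e^{-C\sqrt d}\|v\|^2\le n\int u_v^2/f^*\le e^{C\sqrt d}\|v\|^2$.*

*Proof.* Let $\chi=1$ for Gaussian noise and $\chi=0$ otherwise. For real $y$ and complex $z$,
$$|q(y+z)|\le q(y)e^{C(1+|z|^2+\chi|y||z|)},\qquad |\log(f_G^{(Y)}/q)(y)|\le C(1+\chi|y|).\tag{5}$$
For Gaussian noise this is direct. For Laplace-type noise, use $|\phi_\sigma(x+it)|=\phi_\sigma(x)e^{t^2/2\sigma^2}$ and the fact that $\log q$ is Lipschitz.

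a) For Gaussian noise, $(f_G^{(Y)}/q)(z)=\int e^{\beta z\theta-\beta\theta^2/2}\,dG$. The integrand has argument in $[-1,1]$ when $|\Im z|\le1/\beta$. For Laplace-type noise, (5) and Cauchy's estimate give $|f_G^{(Y)}(y+it)-f_G^{(Y)}(y)|\le C|t|f_G^{(Y)}(y)$ for $|t|\le1$.

In both cases, for small $\rho$, the ratio $f_G^{(Y)}/q$ has argument in $[-\pi/3,\pi/3]$ on $U$, and $|f_G^{(Y)}(z)|\ge f_G^{(Y)}(\Re z)/2$. With (5), this proves a).

b) Cauchy's estimate on the circle $|\theta|=\sqrt{j+1}$ now gives, for $|\Im z|\le\rho$,
$$|(u_j/f^*)(z)|\le C^{j+1}(j+1)^{-j/2}e^{C\chi|\Re z|\sqrt{j+1}}.\tag{6}$$
The last factor has $L^4(f^*)$ norm at most $C^{j+1}$. On $U$ it is $n^{o(1)}$ for $j<d$, and at most $e^{Cj\sqrt{\log\log n}}$ for $j\ge d$. Part b) follows from $|v_j|\le\|v\|/\lambda_j$ and $d\log d\sim8\log n$.

c) Let $\varphi$ be $e^{-x^2/2}$ times a polynomial of degree less than $d$. The Hermite recurrence gives $\|x\varphi\|_2\le\sqrt{2d}\,\|\varphi\|_2$, and hence $\|x^l\varphi\|_2\le(2d+2l)^{l/2}\|\varphi\|_2$. Summing the exponential series, and then using Cauchy–Schwarz, we obtain for fixed $a>0$
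$$\|e^{a|x|}\varphi\|_2\le e^{C\sqrt d}\|\varphi\|_2,\qquad \|e^{-a|x|}\varphi\|_2\ge e^{-C\sqrt d}\|\varphi\|_2.\tag{7}$$
The same bounds hold after a fixed rescaling. They also hold for the Fourier transform of $\varphi$, which has the same form.

For Gaussian noise take $\varphi=u_v/\sqrt q$. Hermite orthogonality gives $n\|\varphi\|_2^2=\|v\|^2$, and c) follows from (5) and (7).

For Laplace-type noise, write $\phi_\sigma(x-\theta)e^{\kappa\theta^2}=\sum_j\tilde u_j(x)\theta^j$ and take $\varphi=\sum_jv_j\tilde u_j$, so that $u_v=\varphi*f_Z$. The identity
$$\int\phi_\sigma(x-\theta)\phi_\sigma(x-\theta')e^{\kappa(\theta^2+\theta'^2)}dx=(4\pi\sigma^2)^{-1/2}e^{\beta\theta\theta'}$$
gives $n\|\varphi\|_2^2=(4\pi\sigma^2)^{-1/2}\|v\|^2$. The lower bound in c) follows from $f^*\le C$, Plancherel's theorem, A3) and (7). The upper bound follows from $|u_v|\le f_Z\int|\varphi|e^{L|x|}dx$, from $f_Z\le Cf^*$ and from (7). ∎

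### A.2 Proofs of Section 3

#### A.2.1 Proof of Proposition 3.1

*Concentration.* Put
$$S(v)=\sum_{i\le n}\frac{u_v}{f^*}(Y_i)-n\int\frac{u_v}{f^*}f_Y,\qquad I(v)=n\int\Big(\frac{u_v}{f^*}\Big)^2f_Y .$$
The form $I$ satisfies the bounds of Lemma A.2c). Since $f_Y$ contributes only bounded factors, the constants in the exponents $C\sqrt d$ can be taken to depend only on the model.

Apply Bernstein's inequality to $u_v/f^*$ and $u_vu_{v'}/f^{*2}$, restricted to $[-T,T]$, for coordinate vectors $v,v'$ of unit norm. By Cauchy–Schwarz and the $L^4$ bound, the restriction changes each mean by at most $n^{-5/2}$. A union bound and linearity show that, with probability at least $1-n^{-3}$, all $|Y_i|\le T$ and
$$|S(v)|\le e^{C\sqrt d}\|v\|,\qquad \Big|\sum_{i\le n}(u_v/f^*)^2(Y_i)-I(v)\Big|\le\delta_n\|v\|^2\quad\text{for all }v.\tag{8}$$
We work on this event. Define
$$\Delta(\theta)=e^{\kappa\theta^2}\int q(y-\theta)\Big(1-\frac{f_Y}{f^*}(y)\Big)dy=\sum_{j\ge0}\theta^j\int u_j\Big(1-\frac{f_Y}{f^*}\Big).$$
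By (6), $\Delta$ is entire. It vanishes identically under F1). Under F2), the optimality of $G^*$ gives $\Delta\ge0$ on $\Theta$, and direct integration gives $\mu^*(\Delta)=0$.

*The pilot.* By (2) and Lemma A.2, the argument of Appendix A.1.2 applies to $\ell_1$ with $\vartheta=n^{o(1)}$. Thus $\ell_1(\bar m)\ge\ell_1(m^*)-n^{o(1)}$.

Let $m^*+v=m(\mu)\in\mathcal D$ with $\|v\|\le n^{1/10}$. Expand the logarithm to second order. The remainder is $o(1)$, and the linear term is $S(v)-n\mu(\Delta)+o(1)$. Hence
$$\ell_1(m^*+v)-\ell_1(m^*)\le1+e^{C\sqrt d}\|v\|-e^{-C\sqrt d}\|v\|^2 .$$
By concavity, $\|\bar m-m^*\|\le n^{o(1)}$. Therefore $|u_{\bar m}/f^*-1|\le\delta_n$ on $U$.

*Parts i) and ii).* By (2), $|\mathbb S_n\varphi|\le(n+1)\sup_U|\varphi|$. With (2) and (8), this gives $|Q(v)-I(v)|\le\delta_n\|v\|^2$.

On $U$ we also have $(1-\psi_{m^*})f^*/u_{\bar m}=1+O(\delta_n^2)$, because the first-order terms cancel. The derivative of $\ell_2$ at $m^*$ in the direction $v$ is therefore
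$$S(v)+n\int u_v(f_Y/f^*-1)+O(\delta_n\|v\|).\tag{9}$$
Consequently, whenever $m^*+v=m(\mu)$,
$$\ell_2(m^*+v)-\ell_2(m^*)=S(v)-n\mu(\Delta)-\tfrac12Q(v)+O(\delta_n(1+\|v\|)).\tag{10}$$
It follows that $m^\circ$ and the maximizer $m^\dagger$ of $\ell_2$ over $\mathcal M$ are within $e^{C\sqrt d}$ of $m^*$. In particular $m^\dagger\in\mathcal D$. Taking $C_0$ large gives i), and (9) then gives ii).

*Part iii).* Let $g^\dagger$ be the gradient of $\ell_2$ at $m^\dagger$. Since $\mathcal M$ is a cone, $g^\dagger\le0$ on $\mathcal M$ and $g^\dagger(m^\dagger)=0$. Thus
$$n^{-4}\ge\ell_2(m^\dagger)-\ell_2(m^\circ)=|g^\dagger(m^\circ)|+\tfrac12Q(m^\circ-m^\dagger).$$
Every $m\in\mathcal M$ with $m_0\le2$ has $\|m\|\le C\sqrt n$, so Cauchy–Schwarz for $Q$ gives $|g(m)-g^\dagger(m)|\le1/n$. Hence $\Psi\ge0$ and $|g(m^\circ)|\le1$.

For $\mu\in\mathcal R$, part i) gives $\|m(\mu)-m^*\|\le2\Lambda^2$, so $\mu(\Theta)\le2$. Since $g(v_\mu)=\mu(1-\Psi)-g(m^\circ)$, part iii) follows.

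*Part iv).* Let $\mu\in\mathcal R$ and $m=m(\mu)$. On $U$ we have $|\psi_m|\le\delta_n$ and $f_\mu/u_{\bar m}=1+\psi_m+O(n^{-3})$. Also $\int f_\mu=\int u_m+O(n^{-3})$. Expanding the logarithm and using (2),
$$\ell(\mu)=\sum_{i\le n}\log u_{\bar m}(Y_i)+\ell_2(m)+O(\delta_n).$$
Subtract the same identity for $\nu$. ∎

#### A.2.2 Stability of the moments

From now on we work on the event of Proposition 3.1. Put $[v]_j=\max_{i\le j}\omega_i|v_i|$. The weights $\omega_i$ are much smaller than $\lambda_i$ for $i$ far below $2r$, and much larger for $i$ far above it.

**Lemma A.3.**

*a) If $p$ is monic of degree $j<d$ with all zeros in $\Theta$, then $\omega_j|v(p)|\le\Lambda[v]_j$. In particular, $\lambda_j|v(p)|\le\Lambda\|v\|$.*

*b) If $\mu\in\mathcal R$ and $\deg P<r$, then $\frac34\nu(P^2)\le\mu(P^2)\le\frac54\nu(P^2)$.*

*c) If $[v_\mu]_{2r}\le4\Lambda^3$, as holds for $\mu\in\mathcal R$, then $\mu(P_r^2)\le5\Lambda^4h_*$ and $[v_\mu]_{d-1}\le6\Lambda^5$.*

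*Proof.* For $j<d$, the definition of $\omega_j$ gives
$$\sum_{i\le j}\binom ji\frac{\omega_j}{\omega_i}\le\sum_{s\ge0}\frac{(e\sqrt{\beta d})^s}{s!}\le\Lambda.\tag{11}$$
The coefficient of $\theta^i$ in $p$ is at most $\binom ji$ in modulus. This proves a).

For b), note that $\|v_\mu\|\le\Lambda^2$ and $\lambda_{i+j}^2\ge\lambda_{2i}\lambda_{2j}$. For $i,j<r$, part a) and the definition of $r$ give
$$|v_\mu(P_iP_j)|\le\Lambda^3/\lambda_{i+j}\le\Lambda^{-1}\sqrt{h_ih_j}.$$
Expanding $P$ in the $P_i$ yields $|v_\mu(P^2)|\le r\Lambda^{-1}\nu(P^2)\le\nu(P^2)/4$.

For c), the first bound follows from a) and $\nu(P_r^2)\le\Lambda^4h_*$. For $j>2r$, Newton interpolation at the zeros of $P_r^2$ gives
$$\theta^j=\sum_{i<2r}c_ip_i(\theta)+c(\theta)P_r(\theta)^2,$$
where $p_i$ is monic of degree $i$ with zeros in $\Theta$. The coefficients are divided differences of $\theta^j$, so $|c_i|\le\binom ji$ and $|c(\theta)|\le\binom j{2r}$ on $\Theta$.

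Integrate this identity against $\mu-\nu$. Use a) for the sum, and use $(\mu+\nu)(P_r^2)\le6\Lambda^4/\omega_{2r}$ for the last term. Then (11) gives $\omega_j|(v_\mu)_j|\le6\Lambda^5$. ∎

#### A.2.3 Lower bounds for the normalizing constant

Let $\mathcal Z=\int_{\mathcal R}e^{F(v_\mu)}\mathcal L(d\mu)$. Put $J=2r-2$, and let $Q_J$ be the restriction of $Q$ to the first $J$ coordinates. Empty determinants and zero-dimensional volumes equal one.

Since $\log\Lambda=C_0\sqrt d$, for every fixed $a$ we have
$$\prod_{s\ge0}(1+\Lambda^ae^{-2s})\le e^{C(\log\Lambda)^2}\le e^{Cd}.\tag{12}$$

**Lemma A.4.** *If $\Delta\equiv0$, then $\mathcal Z\ge e^{-Cd}h_*^{M+2}D^{-2}(\det Q_J)^{-1/2}$.*

*Proof.* By Proposition 3.1ii), $|g(v)|\le\Lambda\|v\|$. Let $W=\lceil4\log\Lambda\rceil$ and $R=r+W$, so that $2R\le d$. We construct a large set of values of the first $2R$ moments on which $F\ge-Cd$.

*Step 1: the first $J$ moments.* Embed $\mathbb R^J$ in $\mathbb R^d$ by appending zeros, and put
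$$\mathcal E=\Big\{x\in\mathbb R^J:\ Q(x)+d\,g(x)^2+d\Lambda^{16}\sum_{i<J}\omega_i^2x_i^2\le d\Big\}.$$
We have $g(x)^2\le\Lambda^4Q(x)$ and $\omega_i^2x_i^2\le e^{2(i-2r)}\Lambda^2Q(x)$. Apply the inequality
$$\det\Big(A+\sum_ia_ia_i^\top\Big)\le\det A\,\prod_i(1+a_i^\top A^{-1}a_i)$$
together with (12). A Euclidean ball of radius $\sqrt d$ in $\mathbb R^J$ has volume at least one, so
$$\mathrm{vol}(\mathcal E)\ge e^{-Cd}(\det Q_J)^{-1/2}.$$

*Step 2: the next $2W+2$ moments.* Start from $(v_i)_{i<J}\in\Lambda^8\mathcal E$, so that $[v]_{J-1}\le1$.

Suppose first that $r\ge2$. Every $p\in\mathcal P_{J-1}$ has the form $(1\pm\theta)P^2$, with $P$ monic of degree $r-2$. Hence $2p\ge((\theta\pm1)P)^2$, and $\nu(p)\ge h_{r-1}/2\ge\Lambda^3h_*/2$. Lemma A.3a) gives $|v(p)|\le C\Lambda h_*$. Therefore $\gamma_{J-1}(m^\circ+v)\ge h_*$. If $r=1$, there are no earlier moments and nothing needs checking.

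Put $l_j=3^{J-j}h_*$. We choose $v_j$ successively for $J\le j<2R$. By M2) and induction, the interval of possible values of the $j$th moment has length at least $l_j$. Take its point nearest to $m_j^\circ$, and the leftmost subinterval of length $l_j$ that contains this point. Let $m_j^\circ+v_j$ range over the middle third of that subinterval. Then $\gamma_j(m^\circ+v)\ge l_{j+1}$, which continues the induction.

Since $m^\circ(p)\ge0$ for $p\in\mathcal P_j$, M2) and Lemma A.3a) show that the nearest point is within $\Lambda[v]_{j-1}/\omega_j$ of $m_j^\circ$. For $j=J,J+1,J+2$ we have $\omega_jh_*\le\Lambda$, and so $\omega_j|v_j|\le\Lambda[v]_{j-1}+\Lambda$. Thus $[v]_{2r}\le4\Lambda^3$. Applying Lemma A.3c) to any representing measure gives $[v]_{2R-1}\le6\Lambda^5$.

Let $\mathcal B\subset\mathbb R^{2R}$ be the set of all these vectors, multiplied by $\Lambda^{-8}$. By Fubini's theorem and $W=O(\sqrt d)$,
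$$\mathrm{vol}(\mathcal B)=\mathrm{vol}(\mathcal E)\prod_{j=J}^{2R-1}\Lambda^{-8}l_{j+1}\ge e^{-Cd}h_*^{2W+2}(\det Q_J)^{-1/2}.\tag{13}$$
Every $v\in\mathcal B$ has $[v]_{2R-1}\le6\Lambda^{-3}$. By concavity, it also has $\gamma_{2R-1}(m^\circ+v)\ge\Lambda^{-8}l_{2R}$.

*Step 3: the remaining moments.* Suppose that the first $2R$ coordinates of $v=v_\mu$ lie in $\mathcal B$, and let $x\in\mathcal E$ consist of the first $J$. For $J\le j<2R$, we have $\lambda_j|v_j|\le C\Lambda^{-3}$. For $j\ge2R$, Lemma A.3c) gives $\lambda_j|v_j|\le6\Lambda^5e^{-2W}\le6\Lambda^{-3}$.

Thus $\|v-x\|\le\Lambda^{-1}$, so $\sqrt{Q(v)}\le\sqrt d+1$ and $|g(v)|\le2$. Hence $\mu\in\mathcal R$ and $F(v)\ge-Cd$. For $j\ge r$ we have $h_j(\mu)\le\mu(\theta^{2(j-r)}P_r^2)\le\mu(P_r^2)$. Lemma A.3 therefore gives
$$D_R(\mu)\le(5/4)^rD\,(5\Lambda^4h_*)^W\le e^{Cd}Dh_*^W.\tag{14}$$

*Step 4: integration.* Since $\sum_\xi D_R(\xi)^2\le D_R(\mu)^2$, Lemma A.1 gives, with $\mu=\xi+\mu'$,
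$$\mathcal Z\ge(M\eta_-)^R\iint\mathbf 1_{\mathcal R}(\mu)\,e^{F(v_\mu)}D_R(\mu)^{-2}\,dm\,\mathcal L(d\mu').$$
Restrict to $\mu'(\Theta)\le t$, where $t=4^{-d}\Lambda^{-8}l_{2R}$. This set has $\mathcal L$-measure $t^M/\Gamma(M+1)\ge e^{-Cd}h_*^M$.

On this set, $\mu'(p)\le2^dt$ for $p\in\mathcal P_{2R-1}$. By M1), the first $2R$ coordinates of $m^\circ+v-m(\mu')$ then form an interior moment vector for every $v\in\mathcal B$. Integrating over these vectors and using (13) and (14) proves the lemma. ∎

For the other case, define the computable set
$$\mathcal A=\{t\in\{-1,1\}:|P_r(t)|\le n^{-1/4},\ |\Psi'(t)|\ge n^{3/4}\},\qquad a=|\mathcal A|.$$
Apply Proposition 3.1ii) to the vectors $(\theta^j)_j$ and $(j\theta^{j-1})_j$. With Lemma A.2b), this gives
$$\sup_\Theta|\Psi/n-\Delta|+\sup_\Theta|\Psi'/n-\Delta'|\le\delta_n.\tag{15}$$
In particular, $\mathcal A$ is empty when $\Delta\equiv0$.

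**Lemma A.5.** *Suppose that $\Delta\not\equiv0$. Then $\mu^*$ has finitely many atoms, their number equals $r$, and $D\ge c$. The set $\mathcal A$ consists of the atoms $t=\pm1$ of $\mu^*$ with $\Delta'(t)\ne0$. With probability tending to one,*
$$\mathcal Z\ge n^{-r-a/2-M}\exp\{-Cd(\log d)^{1/4}\}.$$

*Proof.* The measure $\mu^*$ is supported on the zeros of the entire function $\Delta$ in $\Theta$, so it has a finite number $r^*$ of atoms. Let $P_\star$ be the monic polynomial of degree $r^*$ that vanishes at them.

Since $\|m^\circ-m^*\|\le\Lambda^2$, we have $h_j\to h_j(\mu^*)>0$ for $j<r^*$. Also $h_{r^*}\le\nu(P_\star^2)\le C\Lambda^2/\sqrt n$. Thus $r=r^*$ and $D\ge c$. The limiting Hankel matrix is nonsingular, so $P_r=P_\star+O(\delta_n)$. With (15), this identifies $\mathcal A$.

Expansion in an $I$-orthonormal basis gives $E^*\sup_vS(v)^2/I(v)\le d$. By Markov's inequality and (10), with probability tending to one,
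$$\ell_2(m^\circ)-\ell_2(m^*)\le d(\log d)^{1/4}.$$

Consider the measures $\mu=\xi+\mu'$ with $\mu'(\Theta)\le1/n$, where the $r$ weights and locations of $\xi$ are within $\Lambda^{-3}n^{-1/2}$ of those of $\mu^*$. For the locations in $\mathcal A$, require instead a distance of at most $1/n$. The decomposition of $\mu$ is unique, so the Mecke formula shows that this set has $\mathcal L$-measure at least $e^{-Cd}n^{-r-a/2-M}$.

On this set, $\|m(\mu)-m^*\|\le\Lambda^{-2}$. Also $n\mu(\Delta)\le C$, because $\Delta$ vanishes at the atoms of $\mu^*$ and $\Delta'$ vanishes at those outside $\mathcal A$. Hence $\mu\in\mathcal R$, and (10) gives $\ell_2(m(\mu))\ge\ell_2(m^*)-C$. The bound follows. ∎

Let $\Omega_n$ be the event of Proposition 3.1, intersected with that of Lemma A.5 when $\Delta\not\equiv0$. We have $h_*\ge c/\sqrt n$, $D\le2^r$ and $\det Q_J\le(C\Lambda^2n)^d$. In both cases, therefore,
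$$\mathcal Z\ge e^{-Cd\log n}\quad\text{on }\Omega_n.\tag{16}$$

#### A.2.4 Proof of Theorem 3.2

We first ignore the stopping rules and suppose that $\mathcal A$ is empty.

*Step 1: expression (3) is at most one.* For $\mu\in\mathcal R$, Lemma A.3 gives $\mu(K-\Psi)\le5r/4+5$. With Proposition 3.1iii), this yields
$$F(v_\mu)+\mu(K)\le d-Q(v_\mu)/2.\tag{17}$$
Lemma A.3c) also gives $Q^\flat(x)\le Q^+(v_\mu)\le Q(v_\mu)+1$. The exponential in (3) is therefore at most one.

If $\deg P<r$, then $P^2\le K\nu(P^2)$ by Cauchy–Schwarz. For admissible $\mu$, Lemma A.3b) then shows that the large atoms give $P^2$ an integral of at least $\nu(P^2)/2$. Their Hankel determinant is thus at least $2^{-r}D$. There are $N+r$ large atoms, so Cauchy–Binet and Cauchy–Schwarz give
$$\Sigma(\mu)\ge4^{-r}D^2\Big/\binom{N+r}r\ge8^{-r}2^{-N}D^2.$$

*Step 2: the law of an accepted draw.* Let $\mu_+$ denote $\mu$ without its tiny atoms. Define the measures
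$$\pi_0=e^{\ell(\mu)-\ell(\nu)}\mathcal L,\qquad \pi_1=c_K\mathbf 1_{\mathcal R}(\mu)\,e^{F(v_\mu)+\mu(K)}\,\Gamma_K,$$
$$\pi_2=c_K\mathbf 1\{\mu_+\text{ is admissible}\}\,e^{F(v_{\mu_+})+\mu_+(K)}\,\Gamma_K.$$
The total mass of $\pi_1$ is $\mathcal Z$.

Let $\bar N=O(\log d)$ be the mean number of large atoms under $\Gamma_K$. The proposal $\mu'$ has density $2^Ne^{-\bar N}$ with respect to the law of $\mu_+$ under $\Gamma_K$. Given $\mu'$, the proposed moments of $\xi$ have density $e^{-Q^\flat(x)/2}/V$, where $V=(2\pi)^r(\det Q^\flat)^{-1/2}$.

Multiply these densities by (3), and apply Lemma A.1 with $j=r$. The sum of $D_r(\xi)^2/\Sigma(\mu)$ over sets of $r$ large atoms equals one. Hence the sub-probability law produced by one trial, after adding the tiny atoms, is
$$\frac{e^{-\bar N-d-1}D^2}{(8M\eta_+)^r\,V\,c_K}\ \pi_2.\tag{18}$$

*Step 3: comparison of $\pi_2$ and $\pi_1$.* Under $\Gamma_K$, the values $wK(\theta)$ form a Poisson process with intensity $Mt^{-1}e^{-t}dt$. Their total $\mu(K)$ is Gamma$(M,1)$. By the exponential Markov inequality, the sum of those below $t_0$ exceeds $s$ with probability at most $e^{2M-s/t_0}$.

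Outside a set of $\Gamma_K$-probability $Ce^{-d^3/4}$, it follows that $\mu(K)\le\Lambda$, that the atoms which are not large contribute at most $1/4$, and that the tiny atoms contribute at most $n^{-3}$. Since $K\ge1/2$, we have $c_K\le2^M$. By (17), the exceptional set has mass at most $e^{-d^3/5}$ under both $\pi_1$ and $\pi_2$.

Off this set, $\|v_\mu-v_{\mu_+}\|\le Cn^{-5/2}$ and $|g(v_\mu-v_{\mu_+})|\le Cn^{-3}$. If $Q(v_\mu)\le\Lambda^2/4$, the two densities have ratio $1+O(n^{-2})$. Otherwise (17) bounds both densities by $e^{-\Lambda}$. In view of (16),
$$\int|d\pi_1-d\pi_2|\le Cn^{-2}\mathcal Z.\tag{19}$$

*Step 4: comparison of $\pi_1$ and $\pi_0$.* On $\mathcal R$, the densities have ratio $1+O(\delta_n)$, by Proposition 3.1iv).

For $\mu\notin\mathcal R$, put $t=\sqrt{Q(v_\mu)}/\Lambda>1$. The positive measure $\nu+(\mu-\nu)/t$ lies on the boundary of $\mathcal R$, where $\ell-\ell(\nu)\le-\Lambda^2/3$. Also $\mu(\Theta)\le2+t\Lambda^2/\sqrt n\le3t$. By concavity,
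$$\ell(\mu)-\ell(\nu)\le-t\Lambda^2/3\le-\Lambda-\mu(\Theta).$$
Since $\int e^{-\mu(\Theta)}d\mathcal L=1$, we obtain
$$\pi_0(\mathcal R^c)\le e^{-\Lambda}\le n^{-2}\mathcal Z.\tag{20}$$
The normalizations of $\pi_0$ and $\pi_2$ are thus within $\delta_n$ in total variation. By Section 2.2, this gives part ii) for the algorithm without stopping rules.

*Step 5: the acceptance probability.* By (18) and (19), it is at least
$$e^{-Cd}D^2\mathcal Z/(Vc_K).\tag{21}$$

Suppose that $\Delta\equiv0$. Since $K\ge P_r^2/(\Lambda^4h_*)$, inequality (4) gives $c_K\le e^{Cd}h_*^M$. Taking the Schur complement of the first $J$ coordinates gives
$$\det Q^+\ge\det Q_J\prod_{j=J}^{d-1}\Lambda^{-12}\omega_j^2 .$$
By Hadamard's inequality, the block of $Q^+$ with indices $j\ge2r$ has determinant at most
$$\prod_{j=2r}^{d-1}\Lambda^{-12}\omega_j^2\big(1+\Lambda^{14}e^{-2(j-2r)}\big).$$
The ratio of these two determinants is $\det Q^\flat$. By (12) and $\omega_J,\omega_{J+1}\ge c/h_*$, we obtain
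$$V\le e^{Cd}h_*^2(\det Q_J)^{-1/2}.$$
Lemma A.4 now bounds (21) below by $e^{-Cd}$.

Suppose that $\Delta\not\equiv0$. Then $\max_\Theta\Psi\ge cn$ by (15). Applying (4) to the linear factors of $\Psi$ gives $c_K\le e^{Cd}n^{-M}$. Since $r$ is fixed, Proposition 3.1i) gives $V\le e^{Cd}n^{-r}$. Lemma A.5, with $a=0$, bounds (21) below by $e^{-d\sqrt{\log d}}$.

*Step 6: atoms at the endpoints.* When $a\ge1$, we make two changes to Algorithm 1.

- In Step 3 and in the sum defining $\Sigma$, we require $\xi$ to have an atom within $1/\log n$ of each $t\in\mathcal A$. The new $\Sigma$ is computed by inclusion–exclusion. In (3) we replace $8^r$ by $8^{r+1}$.
- We define $x$ and $Q^\flat$ using only the first $2r-a$ coordinates. Each remaining moment of $\xi$ is drawn in turn, uniformly within $\Lambda^2/n$ of the upper end of its interval in M2). If $\mathcal A=\{-1\}$, we use the lower end. The trial is rejected if the interval is empty.

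To check the first change, let $\mu$ be admissible, and let $\mu^t$ be its restriction to $|\theta-t|>1/\log n$. Removing from $P_r$ its zero nearest to $t$ gives a monic polynomial of degree $r-1$, and hence
$$D_r(\mu^t)\le Ch_{r-1}(\mu^t)\le C\mu(P_r^2)\log^2n=o(1).$$
By Cauchy–Binet, the discarded sets of atoms have total determinant $o(1)$, whereas $D\ge c$. Step 1 therefore remains valid with $8^{r+1}$.

To check the second change, note that (15), $\Psi\ge0$ and Lemma A.5 give $\Psi(\theta)\ge cn|\theta-t|$ for $\theta\in\Theta$ near $t\in\mathcal A$. For admissible $\mu$, the atom of $\xi$ near $t$ thus has $w|\theta-t|\le C\Lambda/n$.

Integrate $(1-t\theta)P^2$ against $\xi$, where $P$ is monic and vanishes at the other $r-1$ atoms. By M2), $m_{2r-1}(\xi)$ is within $C\Lambda/n$ of the stated end. If $a=2$, the polynomial $(1-\theta^2)P^2$, with $P$ vanishing at the other $r-2$ atoms, gives the same conclusion for $m_{2r-2}(\xi)$.

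The proposal therefore covers every allowed $\xi$. Formula (18) holds up to a factor $8$, with
$$V=(2\Lambda^2/n)^a(2\pi)^{r-a/2}(\det Q^\flat)^{-1/2}\le e^{Cd}n^{-r-a/2}.$$
Steps 3 and 4 are unchanged, and Lemma A.5 again gives part i).

*Step 7: the stopping rules.* By part i), the limit on the number of trials is reached with probability at most $n^{-2}$. Step 1 of the algorithm can be implemented by thinning a Poisson number of points with mean $O(\log n)$. That number exceeds $\log^2n$ with probability at most $e^{-\log^2n}$ per trial. The stopping rules thus change the output law by $O(n^{-2})$. ∎

### A.3 Proofs of Section 4

#### A.3.1 Proof of Theorem 4.1

Use the fine summary with $2/b<\epsilon/4$. Divide time into blocks with endpoints $n_1=1$ and $n_{l+1}=n_l+\lceil n_l^{\epsilon/2}\rceil$. During the block $(n_l,n_{l+1}]$, store new observations in a buffer and carry out three tasks:

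1. absorb the preceding buffer into the summary;
2. compute $m^\circ$, $g$ and $Q$ for sample size $n_l$;
3. run Algorithm 1 independently $\lceil n_l^{\epsilon/4}\rceil$ times.

The first task always costs $O(n_l^{\epsilon/2})$ operations. On $\Omega_{n_l}$, the other two cost at most $n_l^{\epsilon/4+o(1)}$. Spread the work over the block, with $C_\epsilon$ operations per arrival, and publish the draws at time $n_{l+1}$. If a step is undefined or the budget runs out, publish arbitrary draws. This gives the bounds on cost, memory and the number of draws.

At a time $n\in[n_{l+1},n_{l+2})$, the published draws use the first $n'=n_l$ observations, and $n-n'\le Cn^{\epsilon/2}$. Work on $\Omega_{n'}\cap\Omega_n\cap\{\max_{i\le n}|Y_i|\le T'\}$, where $T'$ is the value of $T$ at $n'$. This event has the probability claimed in the theorem. By Theorem 3.2, $\|\widehat\Pi_n-\Pi_{n'}\|_{\mathrm{TV}}\le\delta_n$.

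For $\mu\in\mathcal R$, Lemma A.2b) gives $|f_\mu/f^*-1|\le\delta_n$ on $[-T,T]$, and $|\int f_\mu-1|\le\delta_n$. By (20), both $\Pi_{n'}$ and $\Pi_n$ therefore give probability $1-O(n^{-2})$ to a set of the form
$$\Big\{G:\sup_{|y|\le T'}\big|f_G^{(Y)}(y)/f^*(y)-1\big|\le\delta_n\Big\}.$$
On this set, the likelihood of $Y_{n'+1},\dots,Y_n$ is constant up to a factor $\exp\{\pm C(n-n')\delta_n\}$. Hence
$$\|\Pi_n-\Pi_{n'}\|_{\mathrm{TV}}\le C(n-n')\delta_n+Cn^{-2}.\tag{22}$$
The triangle inequality gives the stated error.

For the second procedure, update the coarse summary at each arrival and copy it at the start of each block. Use blocks of length $\lceil e^{3d\sqrt{\log d}}\rceil=n^{o(1)}$, with one draw per block. The copy and the sampler use polylogarithmic memory, and (22) gives the error $n^{-1/2+o(1)}$. ∎

#### A.3.2 Proof of Corollary 4.2

For either type of noise, let $\tilde u_j(x)$ be the coefficient of $\theta^j$ in $\phi_\sigma(x-\theta)e^{\kappa\theta^2}$. Cauchy's estimate on $|\theta|=\sqrt{j+1}$ gives $\|\tilde u_j\|_1\le C^{j+1}(j+1)^{-j/2}$. For $\mu\in\mathcal R$, it follows that
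$$\sum_{j\ge0}|m_j(\mu)-m_j(\mu^*)|\,\|\tilde u_j\|_1\le e^{Cd}n^{-1/2}.$$
Normalizing changes this bound by at most a factor two, so $\|f_{G_\mu}^{(X)}-f_{G^*}^{(X)}\|_1\le\delta_n$. Part i) follows from (20) and Theorem 3.2 at time $n'$, together with the convexity of the norm.

Part ii) follows from the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on the data, and from Theorem 4.1. ∎

## References

Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* 8, 231–357.

de Bruijn, N. G. (1955). On some multiple integrals involving determinants. *J. Indian Math. Soc.* 19, 133–151.

Dette, H. and Studden, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis.* Wiley.

Favaro, S. and Fortini, S. (2024). Quasi-Bayesian sequential deconvolution. arXiv:2408.14402.

Fearnhead, P. (2004). Particle filters for mixture models with an unknown number of components. *Stat. Comput.* 14, 11–21.

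Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. R. Stat. Soc. B* 82, 1087–1114.

Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

Greengard, L. and Strain, J. (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.* 12, 79–94.

Huggins, J. H., Adams, R. P. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Adv. Neural Inf. Process. Syst.* 30.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.* 36, 76–97.

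Karlin, S. and Shapley, L. S. (1953). *Geometry of Moment Spaces.* Mem. Amer. Math. Soc. 12.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.

Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.* 3, 1455–1472.

Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

Neal, R. M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.* 9, 249–265.

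Newton, M. A., Quintana, F. A. and Zhang, Y. (1998). Nonparametric Bayes methods using predictive updating. In *Practical Nonparametric and Semiparametric Bayesian Statistics*, 45–61. Springer.

Overmars, M. H. (1983). *The Design of Dynamic Data Structures.* Springer.

Skibinsky, M. (1967). The range of the $(n+1)$th moment for distributions on $[0,1]$. *J. Appl. Probab.* 4, 543–552.

Smith, A. F. M. and Makov, U. E. (1978). A quasi-Bayes sequential procedure for mixtures. *J. R. Stat. Soc. B* 40, 106–112.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* 185, 274–296.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
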